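\documentclass[12pt]{article}

\usepackage{hyperref,amsthm,amsmath,amsfonts,algorithm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}

\title{A Note on Clusters Hidden by a Singular Value Gap\\ in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be the transition matrix of a Markov chain on $n$ states. Call a set of states a \emph{$\delta$-cluster} if, from each of its states, the chain leaves it in one step with probability at most $\delta$. Projection-based clustering looks for one cluster per small singular value of $I - T$. If only $k$ singular values are small, how many clusters can there be? We show that for all $k < m \leq n$ and small $\delta$, the maximum of the $(k+1)$st smallest singular value of $I - T$ over chains with $m$ disjoint $\delta$-clusters lies between $(\rho - 2)\delta$ and $(\rho + 3)\delta$, where $\rho$ is the minimum of $\left(\frac{n}{m - qk}\right)^{1/(2q)}$ over integers $1 \leq q < m/k$. Thus, when this singular value is a large constant times $\delta$, there can be on the order of $k\log(2n/k)$ clusters, and no more. We prove analogous bounds for small eigenvalues and for sets of small conductance. We also give a dimension-free test, based on the angle between the left and right singular subspaces, which can certify that no cluster has been missed.
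\end{abstract}

\section{Introduction}

This note concerns a question which arises whenever a Markov chain is clustered by a spectral method: once the spectrum has pointed to $k$ clusters, how many others might the chain have? The answer matters in applications such as molecular dynamics~\cite{DHFS}, where each cluster is a metastable conformation and the number of conformations is not known in advance.

Clusters may be sought using the eigenvectors~\cite{DHFS} or singular vectors~\cite{FMSV} of the transition matrix $T$. Cole and Kirkland~\cite{CK} proposed using the small singular values of the Laplacian $I - T$ instead. Cole~\cite{Cole} then showed that if $T$ is close enough to a direct sum of $k$ irreducible stochastic matrices, the blocks can be read off the projection onto the corresponding right singular subspace. His guarantee is governed by the $(k+1)$st smallest singular value of the Laplacian, which we denote by $s_{k+1}$. One would expect that a large $s_{k+1}$ leaves no room for further clusters.

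For symmetric chains this is true, by the easy direction of the higher-order Cheeger inequality~\cite{LOT}. Chatterjee~\cite[Theorem~1.5]{Chatterjee} proved a version for nonreversible chains and $k = 1$, with singular values taken in the inner product weighted by the stationary distribution. However, the singular values in~\cite{CK,Cole} are unweighted. For these, the best earlier bound we know of is that of~\cite[Section~2.3]{CK}: a chain obtained by coupling $m$ blocks with strength $\delta$ has $s_m \leq 2\delta\sqrt n$. Our contribution is to find the optimal bound on each of $s_2, \ldots, s_m$, for all $m$ and $n$, to within an additive $5\delta$.

Our setting is as follows. A nonempty set $A$ of states is a \emph{$\delta$-cluster} if $\sum_{j \in A}T_{ij} \geq 1 - \delta$ for every $i \in A$. For example, if $T = T_0 + \delta E$, where $T_0$ is completely decoupled and $E$ is a difference of two stochastic matrices, then each block of $T_0$ is a $\delta$-cluster. For $1 \leq k < m \leq n$, define
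\begin{equation}\label{eqn:rho}
\rho = \rho(n, m, k) := \min_{q \in \mathbb Z,\ 1 \leq q < m/k}\left(\frac{n}{m - qk}\right)^{1/(2q)}.
\end{equation}
We obtain the following results.
\begin{itemize}
\item \textbf{Counting clusters} (Section~\ref{sec:clusters}). A chain with $m$ disjoint $\delta$-clusters has $s_{k+1} \leq (\rho + 3)\delta$, and if $\delta \leq 1/\rho$, then some such chain has $s_{k+1} \geq (\rho - 2)\delta$. In particular, $s_m \leq (\sqrt n + 3)\delta$ and $s_2 \leq (n^{1/(2m - 2)} + 3)\delta$. For fixed $m$ and $k$, the exponent of $n$ depends only on $\lceil m/k \rceil$.

\item \textbf{Invisible clusters} (Section~\ref{sec:helmert}). For all integers $b \geq 2$ and $q \geq 1$, there is a chain on $b^q$ states with $q + 1$ disjoint $b^{-1/2}$-clusters whose Laplacian has \emph{exactly} the same singular values and right singular subspaces as that of the chain which jumps to a uniformly random state.

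\item \textbf{Counting small eigenvalues} (Section~\ref{sec:eigen}). For fixed $r > 1$, the largest possible number of eigenvalues of $I - T$ of modulus at most $s_{k+1}/r$ (where $s_{k+1} > 0$) is asymptotic to $\frac{k\ln(n/k)}{2\ln r}$ as $n/k \to \infty$. Nothing of the kind holds for general matrices, as a nilpotent Jordan block shows.

\item \textbf{Counting sets of small conductance} (Section~\ref{sec:conductance}). If the escape probability is at most $\delta$ only on average in stationarity, then there are $O(k\log n)$ such disjoint sets once $s_{k+1}/\delta$ exceeds a large multiple of $\log n$. Below a small multiple of $\log n$ there can be polynomially many.

\item \textbf{Certifying the number of clusters} (Section~\ref{sec:certify}). Let $c$ be the cosine of the largest angle between the left and right singular subspaces. If $100s_k < c^2s_{k+1}$, then there are at most $k$ disjoint $(cs_{k+1}/20)$-clusters. The scale $cs_{k+1}$ is optimal.
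\end{itemize}
Thus the left and right projections of~\cite{Cole} carry different information. Clusters can be invisible to the right projection, and comparing it with the left one gives a way to rule them out.

\subsection{Notation}

The symbols below keep their meaning in all sections.

\begin{itemize}
\item $T \in \R^{n \times n}$ -- a stochastic matrix, not necessarily irreducible. We put $L := I - T$.

\item $s_1(B) \leq s_2(B) \leq \ldots$ -- the singular values, in \emph{nondecreasing} order, of a linear map $B$ on a subspace of $\R^n$ or $\CC^n$ with the Euclidean norm. We put $s_j := s_j(L)$, so that $s_{k+1}$ is $\sigma_{n-k}(I - T)$ in the notation of~\cite{Cole}.

\item $\lambda_1, \ldots, \lambda_n$ -- the eigenvalues of $L$, with algebraic multiplicity, in order of nondecreasing modulus.

\item $U_k, V_k \in \R^{n \times k}$ -- the left and right singular vectors of $L$ belonging to $s_1, \ldots, s_k$. We put $P^L := U_kU_k^\top$ and $P^R := V_kV_k^\top$.

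\item $R_z := z(zI + L)^{-1} = \sum_{t \geq 0}z(1 + z)^{-t-1}T^t$ for $z > 0$. This is a stochastic matrix, which runs the chain for a geometric number of steps with mean $1/z$.

\item $\bH$ -- the span of the indicator vectors $\1_{A_a}$ of the disjoint sets $A_a$ under discussion.

\item $P$ -- the orthogonal projection onto $\bH$. It averages a vector over each $A_a$.
\end{itemize}
We always assume $\delta > 0$. Inequalities and absolute values of vectors are entrywise.

\section{Singular values under aggregation}

We will repeatedly use two standard facts. First, $s_{k+1}(B) \geq s$ if and only if $\|Bf\|_2 \geq s\|f\|_2$ on some subspace of codimension at most $k$. Second, adding $zI$ to $B$ moves each singular value by at most $|z|$.

We would like to collapse each cluster to a single state. The obvious way is to replace $L$ by the restriction of $PL$ to $\bH$, but this may decrease the small singular values when $L$ is not symmetric. We therefore compress the resolvent. For $z > 0$, define maps on $\bH$ by
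\[\bar R := PR_z|_{\bH}, \qquad \bar L := z(\bar R^{-1} - I),\]
the latter when $\bar R$ is invertible. Then $zI + \bar L$ is a Schur complement of $zI + L$. Schur complements~\cite{Meyer} and resolvents~\cite{LMS} are both familiar tools for reducing Markov chains. What we need is that this reduction loses nothing in the singular values up to $z$.

\begin{lemma}\label{lemma:interlace}
If $\bar R$ is invertible and $k < \dim\bH$, then $s_{k+1}(\bar L) \geq \min\{z, s_{k+1}\}$.
\end{lemma}

\begin{proof}
For $h \in \bH$, let $g := R_z\bar R^{-1}h$. Then $Pg = h$, so $g - h$ is orthogonal to $\bH$. Also $(zI + L)g = z\bar R^{-1}h = \bar Lh + zh$, that is,
\[Lg = \bar Lh - z(g - h).\]
Hence
\[\|Lg\|_2^2 = \|\bar Lh\|_2^2 + z^2\|g - h\|_2^2, \qquad \|g\|_2^2 = \|h\|_2^2 + \|g - h\|_2^2.\]
Let $s := \min\{z, s_{k+1}\}$. The vectors $h$ for which $V_k^\top g = 0$ form a subspace of codimension at most $k$ in $\bH$. On this subspace $\|Lg\|_2 \geq s\|g\|_2$, and therefore
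\[\|\bar Lh\|_2^2 \geq s^2\|h\|_2^2 + (s^2 - z^2)\|g - h\|_2^2.\]
This proves the lemma when $z \leq s_{k+1}$, since then $s = z$.

Now suppose that $z > s_{k+1}$. The last term is then negative, and the argument gives no bound. Accordingly, \emph{we assert and use the lemma only for $z \leq s_{k+1}$}, in the form
\begin{equation}\label{eqn:interlace}
z \leq s_{k+1} \quad\Longrightarrow\quad s_{k+1}(\bar L) \geq z.\qedhere
\end{equation}
\end{proof}

The next lemma says that, in the maximum norm, $\bar L$ behaves like the Laplacian of a chain which moves with probability $\delta$.

\begin{lemma}\label{lemma:sup}
Let $A_1, \ldots, A_m$ be disjoint $\delta$-clusters and let $z > \delta$. Then $\bar R$ is invertible, and
\[\|(\delta I - \bar L)h\|_\infty \leq \delta\,\frac{z + \delta}{z - \delta}\,\|h\|_\infty \quad\textrm{for all } h \in \bH.\]
\end{lemma}

\begin{proof}
If $A$ is a $\delta$-cluster, then $L\1_A$ is at most $\delta$ on $A$ and at most $0$ elsewhere. Hence $(zI + L)\1_A \leq (z + \delta)\1_A$. Multiplying by the nonnegative matrix $R_z$ gives
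\begin{equation}\label{eqn:stay}
R_z\1_A \geq \frac{z}{z + \delta}\1_A.
\end{equation}
In the basis $\1_{A_1}, \ldots, \1_{A_m}$, the $(a, b)$ entry of $\bar R$ is the average of $R_z\1_{A_b}$ over $A_a$. So this matrix is nonnegative, its row sums are at most $1$, and its diagonal entries are at least $z/(z + \delta)$. We may therefore write
\[\bar R = \frac{zI + \delta Q}{z + \delta},\]
where $Q$ is nonnegative with row sums at most $1$. In particular, $Q$ is a contraction of $(\bH, \|\cdot\|_\infty)$. By the Neumann series, $zI + \delta Q$ has an inverse of norm at most $1/(z - \delta)$. The lemma follows from
\[\delta I - \bar L = (z + \delta)\left(I - z(zI + \delta Q)^{-1}\right) = \delta(z + \delta)Q(zI + \delta Q)^{-1}.\qedhere\]
\end{proof}

Finally, we compare the two norms. The point is to take a power first, so that the factor $\sqrt n$ between them is paid only once. The counting argument is of the kind used to estimate Weyl numbers by $2$-summing norms~\cite{Pietsch}.

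\begin{lemma}\label{lemma:growth}
Let $\bV \subseteq \bW$ be subspaces of $\R^n$ or $\CC^n$ with $\dim\bV = m$, let $B : \bW \to \bW$ be linear, and let $q$ be an integer with $1 \leq q < m/k$. If $\|B^qf\|_\infty \leq \beta\|f\|_\infty$ for all $f \in \bV$, then
\[(m - qk)\,s_{k+1}(B)^{2q} \leq n\beta^2.\]
\end{lemma}

\begin{proof}
Let $s := s_{k+1}(B)$, and let $\bW'$ be a subspace of codimension $k$ in $\bW$ on which $\|Bf\|_2 \geq s\|f\|_2$. The vectors $f \in \bV$ with $f, Bf, \ldots, B^{q-1}f \in \bW'$ form a subspace of dimension at least $p := m - qk$. Choose orthonormal vectors $f_1, \ldots, f_p$ in it. Each satisfies $\|B^qf_t\|_2 \geq s^q$.

On the other hand, $|(B^qf)_i| \leq \beta\|f\|_\infty \leq \beta\|f\|_2$ for every coordinate $i$ and every $f \in \bV$. By Bessel's inequality, $\sum_t|(B^qf_t)_i|^2 \leq \beta^2$. Summing over $i$ gives $ps^{2q} \leq n\beta^2$.
\end{proof}

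\section{Counting clusters}\label{sec:clusters}

Combining these estimates gives our main bound. The clusters need not cover the state space, and nothing is assumed about how the chain mixes inside them.

\begin{theorem}\label{thm:upper}
Let $1 \leq k < m \leq n$. If $T$ has $m$ disjoint $\delta$-clusters, then $s_{k+1} \leq (\rho + 3)\delta$.
\end{theorem}

\begin{proof}
Let $s := s_{k+1}$. We may assume $s > \delta$. Form $\bar L$ with $z = s$, which is possible by Lemma~\ref{lemma:sup}, and let $B := \delta I - \bar L$. By~\eqref{eqn:interlace}, $s_{k+1}(B) \geq s - \delta$. By Lemma~\ref{lemma:sup}, we may apply Lemma~\ref{lemma:growth} with $\bV = \bW = \bH$ and $\beta = \left(\delta\frac{s + \delta}{s - \delta}\right)^q$. For the minimizing $q$ in~\eqref{eqn:rho}, this gives
\[s - \delta \leq \rho\delta\,\frac{s + \delta}{s - \delta}.\]
Since $(s - \delta)^2 \geq (s + \delta)(s - 3\delta)$, we conclude that $s - 3\delta \leq \rho\delta$.
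\end{proof}

To match the bound, we let large clusters leak into small ones. A vector supported on a small cluster is then stretched by $L$, because many states feel its value.

\begin{theorem}\label{thm:lower}
For all $1 \leq k < m \leq n$ and $\delta \leq 1$, there is an $n \times n$ stochastic matrix with $m$ disjoint $\delta$-clusters, with $|\lambda_m| \leq \delta$, and with $s_{k+1} \geq \min\{1, (\rho - 2)\delta\}$.
\end{theorem}

\begin{proof}
If $\rho \leq 2$, take $T = I$. Otherwise let $b := \lfloor\rho^2\rfloor - 1$, so that $b + 1 \leq \rho^2$ and $\sqrt b \geq \sqrt{\rho^2 - 2} \geq \rho - 1$. Write $m = qk + p$ with $q \geq 1$ and $1 \leq p \leq k$. By~\eqref{eqn:rho},
\begin{equation}\label{eqn:room}
n \geq p\rho^{2q} \quad\textrm{and}\quad n \geq (p + k)\rho^{2q - 2},
\end{equation}
where for $q = 1$ the second inequality is just $n \geq m$.

Build a forest on $m$ nodes by attaching $k$ paths, each with $q$ nodes, to $p$ roots, so that every root receives $\lfloor k/p\rfloor$ or $\lceil k/p\rceil$ paths. This forest has $k$ leaves. Give each root weight $1$. If a root has $d$ children, give them positive integer weights with sum $\max\{d, b\}$. Give each remaining node $b$ times the weight of its parent.

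The values of $d$ are either all at most $b$ or all at least $b$, so the total weight is
\[p + \max\{k, pb\}(1 + b + \ldots + b^{q-1}) \leq \max\left\{(p + k)(b + 1)^{q-1},\ p(b + 1)^q\right\} \leq n,\]
by~\eqref{eqn:room}. Increase the weight of one leaf until the total is $n$. The children of any non-leaf now weigh, in total, at least $b$ times as much as it does.

Partition $[n]$ into sets $A_a$, one for each node, with sizes equal to the weights. Let $Q$ be the chain which moves from $A_a$ to a uniformly random state in the set of the parent of $a$, a root being its own parent. Define
\[T := (1 - \delta)P + \delta Q, \quad\textrm{so that}\quad L = (I - P) + \delta(P - Q).\]
Each $A_a$ is a $\delta$-cluster. We have $Q = PQP$, and $Q$ acts on $\bH$ by a triangular matrix with diagonal entries $0$ and $1$. Hence $|\lambda_m| \leq \delta$.

Let $h \in \bH$ vanish on the sets of the $k$ leaves. The value of $h$ on $A_a$ is taken by $Qh$ on the sets of all children of $a$, so $\|Qh\|_2 \geq \sqrt b\,\|h\|_2$. For any $y$ orthogonal to $\bH$, it follows that
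\[\|L(h + y)\|_2^2 = \|y\|_2^2 + \delta^2\|h - Qh\|_2^2 \geq \|y\|_2^2 + (\rho - 2)^2\delta^2\|h\|_2^2.\]
Such vectors $h + y$ form a subspace of codimension $k$, which proves the bound on $s_{k+1}$.
\end{proof}

Solving for $m$, we can answer the question posed in the introduction. For $t > 1$, let
\[M(t) := \min_{q \in \mathbb Z,\ q \geq 0}\left(qk + \frac{n}{t^{2q}}\right).\]

\begin{corollary}\label{cor:count}
Let $1 \leq k < n$, $r > 4$ and $\delta \leq 1/r$. Let $m^*$ be the largest number of disjoint $\delta$-clusters in a chain on $n$ states with $s_{k+1} \geq r\delta$. Then
\[\left\lfloor\frac{k\ln(n/k)}{2\ln(r + 2)}\right\rfloor \leq \lfloor M(r + 2)\rfloor \leq m^* \leq M(r - 3) \leq \frac{k\ln(n/k)}{2\ln(r - 3)} + 2k.\]
\end{corollary}

\begin{proof}
The inequality $m^* \leq qk + n(r - 3)^{-2q}$ is trivial if $q = 0$ or $qk \geq m^*$. For all other $q$ it follows from Theorem~\ref{thm:upper}.

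Next let $m := \lfloor M(r + 2)\rfloor$, so that $k \leq m \leq n$. If $m > k$, then $\rho(n, m, k) \geq r + 2$, and Theorem~\ref{thm:lower} gives $m^* \geq m$. If $m = k$, take $T = P$ for any partition into $k$ sets.

For the outer inequalities, put $y := \ln(n/k)/(2\ln t)$. Then $M(t) = k\min_q(q + t^{2(y - q)})$. Taking $q = \lceil y\rceil$ gives $M(t) \leq k(y + 2)$. If $t \geq 2$, then $t^{2u} \geq u$ for all real $u$, so $M(t) \geq ky$.
\end{proof}

Note that the logarithm requires clusters of very different sizes. If every cluster has at least $w$ states, then $\|h\|_\infty \leq \|h\|_2/\sqrt w$ on $\bH$, and the same proof gives Theorem~\ref{thm:upper} with $n/w$ in place of $n$. In particular, if $[n]$ is partitioned into $m$ $\delta$-clusters of equal size and $s_{k+1} \geq r\delta$ with $r > 4$, then $q = 1$ gives $k \geq (1 - (r - 3)^{-2})m$.

\section{Clusters invisible to the right projection}\label{sec:helmert}

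A variant of the last construction can be analyzed exactly. Fix integers $1 = N_0 < N_1 < \ldots < N_q = n$ and let $\delta < 1$. Let $A_0 := \{1\}$ and $A_j := [N_j] \setminus [N_{j-1}]$ for $j \geq 1$. Make state $1$ absorbing. From $A_j$ with $j \geq 1$, move to a uniformly random state of $A_j$ with probability $1 - \delta$, and to a uniformly random state of $[N_{j-1}]$ with probability $\delta$. We call this a \emph{Helmert chain}, since its Laplacian is built from the classical Helmert contrasts~\cite{Lancaster}. The sets $A_0, \ldots, A_q$ are $\delta$-clusters.

\begin{lemma}\label{lemma:helmert}
The Laplacian of a Helmert chain has the following spectrum:
\begin{itemize}
\item Its eigenvalues are $0$ (once), $\delta$ ($q$ times) and $1$ ($n - q - 1$ times).
\item Its singular values are $0$ (once), $\delta\sqrt{N_j/N_{j-1}}$ for $j = 1, \ldots, q$, and $1$ ($n - q - 1$ times).
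\end{itemize}
Furthermore, if $N_j = b^j$ and $\delta = b^{-1/2}$, then $L^\top L = I - \frac1n\1\1^\top$.
\end{lemma}

\begin{proof}
For $j = 1, \ldots, q$, define vectors in $\bH$ by
\[a_j := \frac{\1_{A_j}}{\sqrt{|A_j|}}, \qquad g_j := \sqrt{|A_j|}\left(\frac{\1_{A_j}}{|A_j|} - \frac{\1_{[N_{j-1}]}}{N_{j-1}}\right).\]
Then $L = (I - P) + \delta\sum_ja_jg_j^\top$. Thus $L$ is the identity on $\bH^\perp$, and it acts on $\bH$ by a triangular matrix with diagonal $0, \delta, \ldots, \delta$. This gives the eigenvalues.

Since the $a_j$ are orthonormal, $L^\top L = (I - P) + \delta^2\sum_jg_jg_j^\top$. The vector $g_j$ is supported on $[N_j]$ and sums to $0$, while $g_l$ is constant on $[N_j]$ for $l > j$. Hence $\1, g_1, \ldots, g_q$ is an orthogonal basis of $\bH$. The remaining claims follow from $\|g_j\|_2^2 = 1 + |A_j|/N_{j-1} = N_j/N_{j-1}$.
\end{proof}

Now take a direct sum of $k$ Helmert chains with $N_j = b^j$ and $\delta = b^{-1/2}$. It has $k(q + 1)$ disjoint $\delta$-clusters. Yet it has the same matrix $L^\top L$ as the direct sum of $k$ chains which each reach the uniform distribution in one step. No algorithm which sees only the singular values and the right singular subspaces can tell the two apart.

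Reducibility plays no role in these examples. Replacing $T$ by the positive matrix $(1 - \eta)T + \frac\eta n\1\1^\top$ turns $\delta$-clusters into $(\delta + \eta)$-clusters, and eigenvalues and singular values are continuous in $\eta$. A Helmert chain is even a limit of irreducible \emph{reversible} chains. For $i \in A_j$ and $i' \in A_{j'}$ with $j' < j$, add a transition from $i'$ to $i$ of probability $\eta^{j - j'}T_{ii'}$, at the expense of the diagonal entry $T_{i'i'}$. For small $\eta$, the result is stochastic and reversible with respect to the measure which gives each state of $A_j$ weight $\eta^j$.

\section{Counting small eigenvalues}\label{sec:eigen}

Another standard way to count clusters is to count the eigenvalues of $T$ near $1$~\cite{DHFS}. We treat two regimes.

\subsection{If there are many small eigenvalues}

We use Weyl's product inequality~\cite{Weyl}: the product of the moduli of any $m$ eigenvalues of a matrix is at most the product of its $m$ largest singular values.

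\begin{theorem}\label{thm:product}
Let $1 \leq k < m \leq n$ and $0 < z < s_{k+1}$. Then
\begin{equation}\label{eqn:product}
\prod_{j = k+1}^m(s_j - z) \leq \left(\frac nk\right)^{k/2}z^{-k}\prod_{j = 1}^m|\lambda_j + z|.
\end{equation}
In particular, if $s_k = 0$, as is the case for a direct sum of $k$ stochastic matrices, then
\begin{equation}\label{eqn:product0}
\prod_{j = k+1}^ms_j \leq \left(\frac nk\right)^{k/2}\prod_{j = k+1}^m|\lambda_j|.
\end{equation}
\end{theorem}

\begin{proof}
The eigenvalues of $R_z$ are $z/(\lambda_j + z)$. For $j > k$, its $j$th largest singular value is $z/s_j(zI + L) \leq z/(s_j - z)$. Since $R_z$ is stochastic, the squares of its entries sum to at most $n$, and hence so do the squares of its singular values. By the AM--GM inequality, its $k$ largest singular values have product at most $(n/k)^{k/2}$. Weyl's product inequality now gives~\eqref{eqn:product}. If $s_k = 0$, then $\lambda_1 = \ldots = \lambda_k = 0$, and~\eqref{eqn:product0} follows by letting $z \to 0$.
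\end{proof}

By Lemma~\ref{lemma:helmert}, equality holds in~\eqref{eqn:product0} for a direct sum of $k$ Helmert chains with $N_j = b^j$, $\delta \leq b^{-1/2}$ and $m = k(q + 1)$.

\begin{corollary}\label{cor:eigen}
Fix $r > 1$. Over all chains on $n$ states with $s_{k+1} > 0$, the largest possible number of eigenvalues of $L$ of modulus at most $s_{k+1}/r$ is
\[(1 + o(1))\frac{k\ln(n/k)}{2\ln r} \quad\textrm{as } n/k \to \infty.\]
\end{corollary}

\begin{proof}
Suppose there are $m > k$ such eigenvalues. Let $y := 1/\ln(n/k)$, which we may assume is less than $(r - 1)/2$. Applying~\eqref{eqn:product} with $z = ys_{k+1}/r$ gives
\[\left(\frac{r - y}{1 + y}\right)^{m - k} \leq \left(\frac nk\right)^{k/2}\left(1 + \frac1y\right)^k.\]
Taking logarithms yields the upper bound.

For the lower bound, let $\delta := 1/r$, $N_0 := 1$ and $N_j := \lceil r^2N_{j-1}\rceil$. Then $N_j \leq r^{2j + 2}/(r^2 - 1)$, so the largest $q$ with $N_q \leq n/k$ is at least $\frac{\ln(n/k)}{2\ln r} - O(1)$. Take a direct sum of $k$ Helmert chains with these parameters, increasing $N_q$ in one of them so that there are $n$ states in all. By Lemma~\ref{lemma:helmert}, $s_{k+1} \geq 1$ and there are $k(q + 1)$ eigenvalues of modulus at most $1/r$.
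\end{proof}

\subsection{If there are boundedly many}

Here we use Sch\"affer's inequality~\cite{Schaffer}: an invertible linear map $B$ on an $m$-dimensional complex normed space satisfies $|\det B|\,\|B^{-1}\| \leq \sqrt{em}\,\|B\|^{m-1}$.

\begin{theorem}\label{thm:staircase}
For all $1 \leq k < m \leq n$ we have $s_{k+1} \leq 6m^{3/2}\rho\,|\lambda_m|$.
\end{theorem}

\begin{proof}
Let $\delta > |\lambda_m|$ and $z := m\delta$. By Schur triangularization, there is an $m$-dimensional $L$-invariant subspace $\bV \subseteq \CC^n$ on which $L$ has eigenvalues $\lambda_1, \ldots, \lambda_m$. Equip $\bV$ with the maximum norm. On $\bV$, the map $R_z$ is a contraction whose determinant has modulus at least $(1 + 1/m)^{-m} \geq 1/e$. By Sch\"affer's inequality, its inverse $I + L/z$ has norm at most $e\sqrt{em}$. Hence $L$ has norm at most $z(1 + e\sqrt{em}) \leq 6m^{3/2}\delta$ on $\bV$. Apply Lemma~\ref{lemma:growth} with $\bW = \CC^n$, $B = L$ and $\beta = (6m^{3/2}\delta)^q$, and let $\delta$ decrease to $|\lambda_m|$.
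\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that for fixed $k < m$ the best constant $C$ in the inequality $s_{k+1} \leq C|\lambda_m|$ has order $n^{1/(2q)}$, where $q = \lceil m/k\rceil - 1$.

\section{Counting sets of small conductance}\label{sec:conductance}

Let $\pi$ be a stationary distribution of $T$. The \emph{conductance} of a set $A$ with $\pi(A) > 0$ is
\[\frac1{\pi(A)}\sum_{i \in A,\, j \notin A}\pi_iT_{ij}.\]
In an irreducible chain every $\delta$-cluster has conductance at most $\delta$, but a set of small conductance may contain states from which escape is certain. For this weaker notion of cluster, our bound loses a factor of $q$.

\begin{theorem}\label{thm:conductance}
If $T$ has $m$ disjoint sets of conductance at most $\delta$, then for every integer $q$ with $1 \leq q < m/k$,
\[s_{k+1} \leq 12q\delta\left(\frac{n}{m - qk}\right)^{1/(2q)}.\]
\end{theorem}

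\begin{proof}
Call the sets $A_1, \ldots, A_m$, and let $\mu_a$ be $\pi$ conditioned on $A_a$. If the chain starts from $\mu_a$, then its law at every time is at most $\pi/\pi(A_a)$ entrywise. So at any given time it steps out of $A_a$ with probability at most $\delta$, which gives the standard estimate $\mu_a^\top T^t\1_{A_a} \geq 1 - t\delta$.

Let $z := 4q\delta$. The matrix $R_z^q$ runs the chain for a random number of steps with mean $q/z$, so $\mu_a^\top R_z^q\1_{A_a} \geq 3/4$. Given $h \in \bH$, choose $a$ so that $|h|$ is largest on $A_a$. Then
\[\|R_z^qh\|_\infty \geq |\mu_a^\top R_z^qh| \geq \tfrac34\|h\|_\infty - \tfrac14\|h\|_\infty = \tfrac12\|h\|_\infty.\]
We may therefore apply Lemma~\ref{lemma:growth} with $\bW = \R^n$, $\bV = R_z^q\bH$, $B = R_z^{-1} = I + L/z$ and $\beta = 2$. Writing $x := (n/(m - qk))^{1/(2q)} \geq 1$, we get $s_{k+1}/z - 1 \leq 2^{1/q}x \leq 2x$. Hence $s_{k+1} \leq 3zx$.
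\end{proof}

When $m/k$ is bounded, this is $O(\rho\delta)$, as in Section~\ref{sec:clusters}. Two other choices of $q$ are of interest:
\begin{itemize}
\item Taking $q = \lceil\ln n\rceil$ shows that if $s_{k+1} > 20\lceil\ln n\rceil\delta$, then $m \leq k\lceil\ln n\rceil$.
\item Taking $q = \lceil\ln(2n/m)\rceil$ shows that if $m \geq 2qk$, then $s_{k+1} \leq 20\lceil\ln(2n/m)\rceil\delta$.
\end{itemize}

The logarithmic factors in front of $\delta$ are necessary. Take $m$ complete binary trees with $\ell \geq 2$ levels each, so that $n = m(2^\ell - 1)$. From a non-leaf, move to a random child. From a leaf, move to one of the $m$ roots at random. This chain is irreducible, and all levels of all trees have the same stationary mass, so each tree has conductance at most $\delta := 1/\ell$. The rows of $T$ belonging to non-leaves have disjoint supports and norm $1/\sqrt2$. Hence $\|Tf\|_2 \leq \|f\|_2/\sqrt2$ whenever $f$ sums to $0$ over the roots, and
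\[s_2 \geq 1 - \frac1{\sqrt2} > \frac\delta4\log_2\left(1 + \frac nm\right).\]
With $m = 2^\ell$, a single small singular value accounts for more than $\sqrt n$ sets of conductance $O(s_2/\log n)$.

\section{Certifying the number of clusters empirically}\label{sec:certify}

Suppose that the algorithm of~\cite{Cole} has returned $k$ clusters. By Section~\ref{sec:helmert}, the singular values and $P^R$ may leave open whether there are more. We now show that $P^L$, which comes from the same decomposition, can settle the matter. The first step is to replace $\sqrt n$ by the norm of the resolvent.

\begin{lemma}\label{lemma:resolvent}
If $T$ has $m \geq 2$ disjoint $\delta$-clusters, then $s_m \leq (5 + 4\|R_\delta\|_2)\delta$.
\end{lemma}

\begin{proof}
Let $R := R_{3\delta}$. Since $\dim\bH = m$, there is a nonzero $h \in \bH$ such that $f := Rh$ satisfies $V_{m-1}^\top f = 0$. Then $f \neq 0$, and
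\begin{equation}\label{eqn:hf}
3\delta\|h\|_2 = \|(3\delta I + L)f\|_2 \geq (s_m - 3\delta)\|f\|_2.
\end{equation}
The positive and negative parts $h_\pm$ of $h$ are nonnegative combinations of the indicator vectors of the clusters. So $Rh_\pm \geq \frac34h_\pm$ by~\eqref{eqn:stay}, and
\[R|h| + |f| = 2\max\{Rh_+, Rh_-\} \geq \tfrac32|h|.\]
That is, $(\frac32I - R)|h| \leq |f|$. Now $\frac32I - R = \frac32(\delta I + L)(3\delta I + L)^{-1}$ has the nonnegative inverse $\frac23(I + 2R_\delta)$. Hence $|h| \leq \frac23(I + 2R_\delta)|f|$, and so $\|h\|_2 \leq \frac23(1 + 2\|R_\delta\|_2)\|f\|_2$. Substituting this into~\eqref{eqn:hf} proves the lemma.
\end{proof}

For example, if $T$ is doubly stochastic, then $\|R_\delta\|_2 = 1$ and $s_m \leq 9\delta$, so no cluster is hidden. In general, let $c$ be the smallest singular value of $U_k^\top V_k$. Thus $0 \leq c \leq 1$, and $\|P^Lf\|_2 \geq c\|f\|_2$ for all $f$ in the range of $P^R$.

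\begin{theorem}\label{thm:certify}
Let $1 \leq k < n$, and suppose that $100s_k < c^2s_{k+1}$. Then $T$ has at most $k$ disjoint $\delta$-clusters, where $\delta := cs_{k+1}/20$.
\end{theorem}

\begin{proof}
We claim that $\|(\delta I + L)f\|_2 \geq c\delta/2$ for every unit vector $f$. We may assume that the left side is at most $\delta$. Then $\|Lf\|_2 \leq 2\delta$, so
\[\|(I - P^R)f\|_2 \leq \frac{2\delta}{s_{k+1}} = \frac c{10} \quad\textrm{and}\quad \|P^Rf\|_2 \geq \frac9{10}.\]
It follows that $\|P^Lf\|_2 \geq \frac{9c}{10} - \frac c{10} = \frac{4c}5$. Also $\|P^LLf\|_2 \leq s_k \leq c\delta/5$. Hence
\[\|(\delta I + L)f\|_2 \geq \delta\|P^Lf\|_2 - \|P^LLf\|_2 \geq \frac{3c\delta}5,\]
which proves the claim.

Thus $\|R_\delta\|_2 \leq 2/c$. If there were $k + 1$ disjoint $\delta$-clusters, Lemma~\ref{lemma:resolvent} would give $s_{k+1} \leq 13\delta/c = \frac{13}{20}s_{k+1}$. This is impossible, since $s_{k+1} > 0$.
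\end{proof}

This leads to the following test.

\begin{algorithm}[H]
\caption{Certifying that no cluster has been missed}
\begin{enumerate}
\item Compute $s_k$, $s_{k+1}$, $U_k$ and $V_k$, and let $c$ be the smallest singular value of $U_k^\top V_k$.
\item If $100s_k < c^2s_{k+1}$, report that there are at most $k$ disjoint $(cs_{k+1}/20)$-clusters. Otherwise, report that the test is inconclusive.
\end{enumerate}
\end{algorithm}

Note that the scale $cs_{k+1}$ cannot be improved. The Helmert chain with $q = 1$ and $\delta = n^{-1/2}$ has $s_1 = 0$ and $s_2 = 1$. Its unit left and right null vectors are $\1_{\{1\}}$ and $\1/\sqrt n$, so for $k = 1$ we have $c = n^{-1/2}$. This chain passes the test, and it has two disjoint $(cs_2)$-clusters.

\section{Concluding remarks}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the extremal ratio $s_{k+1}/\delta$ up to an additive constant, but our bounds for the other two notions of cluster are not tight in every regime. We do not know whether the factor $m^{3/2}$ in Theorem~\ref{thm:staircase} can be replaced by an absolute constant. Nor do we know whether the factor $q$ in Theorem~\ref{thm:conductance} is needed when $m/k$ is unbounded but much smaller than $\log n$. Our examples suggest that for sets of small conductance the extremal ratio has order $\rho + \log(n/m)$ throughout.

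\end{document}
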